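# Monitoring structural changes in penalized high-dimensional linear models without the oracle property

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The null limit of the residual CUSUM monitoring statistic in SCAD penalized regression has been derived from the oracle property, which needs exact sparsity and a lower bound on the nonzero coefficients. We consider independent, identically distributed observations with centrally symmetric predictors and symmetric errors of finite Fisher information. We show that the Wiener limit then holds whenever the estimator is consistent in prediction, in and out of sample, at any rate. The estimator is a global minimizer of least squares with a free intercept and an arbitrary penalty. The dimension is unrestricted, and the historical sample is not split. Choosing among $L$ penalties from the data costs a factor $\log L$ in the consistency requirement. For suitably tuned SCAD with $m$ historical observations and $p$ sub-Gaussian predictors, the result covers $q$ nonzero coefficients of any size when $q\log p=o(m)$. The same range is obtained for skewed data if the predictors are generated by independent components with bounded Stein kernels and satisfy an eigenvalue condition. Examples show that neither symmetry assumption, nor the logarithmic factor, can be dropped from the general theorem.

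**KEYWORDS** Sequential changes; High dimension; SCAD; CUSUM; Prediction consistency

## 1. INTRODUCTION

A monitoring procedure fits a model to $m$ historical observations and raises an alarm when later observations no longer agree with the fit. Chu, Stinchcombe, and White (1996) formulated the problem so that the probability of ever raising a false alarm is controlled as $m\to\infty$. Horváth et al. (2004) found the limit of a weighted cumulative sum (CUSUM) of least squares residuals in a linear model of fixed dimension. Aue and Kirch (2024) review the later developments.

When the number $p$ of predictors is large, least squares is replaced by a penalized method such as the LASSO (Tibshirani 1996) or the smoothly clipped absolute deviation (SCAD; Fan and Li 2001). Ciuperca (2015) studied the residual CUSUM for the adaptive LASSO, and Ratnasingam and Ning (2021) studied it for SCAD in high dimensions. Both use the oracle property to return to least squares on the true model. The latter authors assume that only $q=O(m^{c_1})$ coefficients are nonzero, that each of these is at least of order $m^{-(1-c_2)/2}$ for some $c_1<c_2\le1$, and that the Gram matrix of the relevant predictors has eigenvalues bounded away from zero. Their argument does not apply when some effects are weak or the wrong variables are selected.

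Without the oracle property, the difficulty lies in the single term

$$\xi_m=\frac1{\sqrt m}\sum_{i=1}^m(x_i-Ex_i)^\top(\hat\beta_m-\beta_0),\tag{1.1}$$

where the estimator $\hat\beta_m$ of $\beta_0$ is computed from the same predictors $x_i$. This term enters the fitted intercept and produces a drift in the CUSUM. It also arises in the regression adjustment of experiments, where it has been handled in several ways. Bloniarz et al. (2016) treat the LASSO when $q\log p=o(\sqrt m)$. Wager et al. (2016) need only prediction consistency, but they either split the sample or use the independence of the sample mean and the centered sample, which is special to Gaussian data. Chen, Syrgkanis, and Austern (2022) avoid splitting when replacing one observation changes the fit by $o(m^{-1/2})$. In monitoring, Bastian, Kutta, and Langer (2026) allow general estimators by using a different detector, evaluated only on held-out observations.

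In this article, we keep the detector of Ratnasingam and Ning (2021) and remove the oracle property from their main theorem. For symmetric predictors and symmetric errors with finite Fisher information, we prove that $\xi_m$ is at most of the order of the root mean square prediction error, as it would be if $\hat\beta_m$ came from an independent sample. This holds for the global minimizer under every penalty, with no convexity, sparsity, stability, or entropy condition. We know of no earlier result of this kind for non-Gaussian designs. A separate argument treats SCAD with skewed data, for well-conditioned designs whose independent components have bounded Stein kernels.

Section 2 gives the estimators and assumptions. Section 3 describes the monitoring procedures and states the theorems. Section 4 shows what happens when the assumptions fail, and Section 5 concludes.

## 2. PENALIZED REGRESSION

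The historical sample follows the model

$$Y_i=\theta_0+x_i^\top\beta_0+\mathcal E_i,\qquad i=1,\dots,m,\tag{2.1}$$

with $x_i\in\mathbb R^p$. The dimension, the coefficients, and the law of $x_i$ may depend on $m$. Bars denote averages over the historical sample.

Let $P_1,\dots,P_{L_m}:\mathbb R^p\to[0,\infty]$ be nonrandom Borel functions, not identically infinite, which may also depend on $m$. Put

$$Q_l(\theta,\beta)=\frac12\sum_{i=1}^m(Y_i-\theta-x_i^\top\beta)^2+P_l(\beta).$$

An index $\hat l$ is chosen from the historical sample by any rule. We consider any estimator based on this sample that satisfies

$$\hat\theta_m=\bar Y-\bar x^\top\hat\beta_m,\qquad Q_{\hat l}(\hat\theta_m,\hat\beta_m)\le\inf Q_{\hat l}+\eta_m,\tag{2.2}$$

where $\eta_m\ge0$ is an optimization error. The case $L_m=1$, $\eta_m=0$ already includes ridge regression, the LASSO, best subset selection, and least squares over an arbitrary Borel set.

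For fixed $a>2$, the SCAD penalty is

$$p_\lambda(t)=\int_0^{|t|}\min\Big\{\lambda,\frac{(a\lambda-s)_+}{a-1}\Big\}\,ds .$$

By the SCAD estimator we mean any global minimizer for $P(\beta)=m\sum_jp_\lambda(\beta_j)$, which is the scaling of Fan and Li (2001).

Each result uses some of the following assumptions. The constants $M_1,\dots,M_4$ do not depend on $m$.

**A1.** The errors $\mathcal E_1,\mathcal E_2,\dots$ are independent and identically distributed (i.i.d.), with a fixed law of mean $0$ and variance $\sigma^2\in(0,\infty)$. The vectors $x_1,x_2,\dots$ are i.i.d. with mean $\mu$ and covariance matrix $\Sigma$, and are independent of the errors.

**A2.** The vectors $x_1-\mu$ and $\mu-x_1$ have the same law. The errors have an even, absolutely continuous density $f$ with $I_f=\int (f')^2/f<\infty$.

**A3.** We have $p\to\infty$, $\max_j\Sigma_{jj}\le M_1$, and $E\exp\{u^\top(x_1-\mu)\}\le\exp(M_1u^\top\Sigma u)$ for all $u$.

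**A4.** We have $x_i=\mu+Az_i$, where $A$ is a $p\times p$ matrix and the $z_{ij}$ are independent with mean $0$ and variance $1$. Each $z_{1j}$ has a density and a Stein kernel $0\le\tau_j\le M_2$, meaning that

$$E\{z_{1j}h(z_{1j})\}=E\{\tau_j(z_{1j})h'(z_{1j})\}\quad\text{for all Lipschitz }h.\tag{2.3}$$

The eigenvalues of $\Sigma=AA^\top$ lie in $[M_3,M_4]$, with $M_3>1/(a-1)$.

**Remark 2.1.** Under A2 the predictors may be discrete, heavy tailed, or exactly collinear. The errors may be normal, Laplace, logistic, or Student with more than two degrees of freedom. Assumption A4 allows skewed components, such as standardized beta variables, and adds no condition on the errors. No assumption bounds the nonzero coefficients from below.

Write $\|u\|_\Sigma^2=u^\top\Sigma u$. The sum of the out-of-sample and in-sample prediction errors is

$$R_m^2=\|\hat\beta_m-\beta_0\|_\Sigma^2+\frac1m\sum_{i=1}^m\{(x_i-\mu)^\top(\hat\beta_m-\beta_0)\}^2 .$$

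## 3. SEQUENTIAL CHANGE-POINT PROBLEM

For $i>m$ we observe $Y_i=\theta_{(i)}+x_i^\top\beta_{(i)}+\mathcal E_i$. Under $H_0$ the coefficients remain $(\theta_0,\beta_0)$. Under $H_1$ they change to $(\theta_1,\beta_1)$ after time $m+k^*$. With residuals $\hat{\mathcal E}_i=Y_i-\hat\theta_m-x_i^\top\hat\beta_m$ and fixed $\gamma\in[0,1/2)$, let

$$\Gamma(m,k)=\frac1{\hat\sigma_m}\Big|\sum_{i=m+1}^{m+k}\hat{\mathcal E}_i\Big|,\qquad g(m,k,\gamma)=m^{1/2}\Big(1+\frac km\Big)\Big(\frac k{k+m}\Big)^\gamma .$$

Here $\hat\sigma_m^2=m^{-1}\sum_{i\le m}\hat{\mathcal E}_i^2$. The divisor may be replaced by $m-p^*$ whenever the number $p^*$ of selected variables is $o_p(m)$. For a monitoring horizon $T_m$, the test statistic is

$$\Omega=\sup_{1\le k\le T_m}\frac{\Gamma(m,k)}{g(m,k,\gamma)} .$$

Throughout, $W$ is a one-dimensional standard Wiener process and $\inf\emptyset=\infty$.

### 3.1. Open-Ended Procedure

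Here $T_m=\infty$, and we set $N=\infty$ and $t_N=1$. Let $c_\alpha(\gamma)$ be the $(1-\alpha)$ quantile of $\sup_{0<t\le1}|W(t)|/t^\gamma$. The alarm is raised at

$$\Lambda(m)=\inf\{k\ge1:\Gamma(m,k)>c_\alpha(\gamma)g(m,k,\gamma)\}.$$

### 3.2. Closed-Ended Procedure

Here $T_m/m\to N\in(0,\infty)$, and we set $t_N=N/(N+1)$. Let $c^*_\alpha(\gamma)$ be the $(1-\alpha)$ quantile of $\sup_{0<t\le t_N}|W(t)|/t^\gamma$. The alarm is raised at

$$\Lambda^*(m)=\inf\{1\le k\le T_m:\Gamma(m,k)>c^*_\alpha(\gamma)g(m,k,\gamma)\}.$$

For either procedure, the false alarm probability tends to $\alpha$ if, under $H_0$,

$$\Omega\ \xrightarrow{d}\ \sup_{0<t\le t_N}\frac{|W(t)|}{t^\gamma}.\tag{3.1}$$

We also bound the distance from the CUSUM that would be used if $\beta_0$ were known,

$$D_m=\sup_{k\ge1}\frac1{g(m,k,\gamma)}\Big|\sum_{i=m+1}^{m+k}\{\hat{\mathcal E}_i-(\mathcal E_i-\bar{\mathcal E})\}\Big| .$$

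**Theorem 3.1.** *Assume A1, A2, and $H_0$. Let the estimator satisfy (2.2) with $\eta_m=o_p(1)$. If*

$$R_m^2\log(2L_m)=o_p(1),\tag{3.2}$$

*then (3.1) holds for the open-ended and the closed-ended procedure. Moreover, if $R_m=O_p(\delta_m)$ for positive constants with $\delta_m^2\log(2L_m)\to0$, then*

$$D_m\le O_p\Big(\delta_m\sqrt{\log(2L_m)}\Big)+2\eta_m.\tag{3.3}$$

For one penalty, or a tuning grid of bounded size, (3.2) says only that $R_m\to0$ in probability. The next theorem gives explicit conditions for SCAD.

**Theorem 3.2.** *Assume A1, A3, and $H_0$. There is a constant $C_0$, depending only on $a$, $\sigma$, and the constants in the assumptions used, with the following property. Let $\lambda_m\ge C_0\sqrt{(\log p)/m}$ be nonrandom, and put*

$$r_m=\lambda_m^2+\sum_{j=1}^p\min(\lambda_m|\beta_{0j}|,\lambda_m^2).$$

*Then (3.1) holds for the SCAD estimator, for both procedures, in each of these cases.*

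*(i) A2 holds, the tuning parameter is $\lambda_m$, and $r_m\to0$.*

*(ii) A2 holds, the tuning parameter is chosen from the historical sample by any rule with values in $[C_0\sqrt{(\log p)/m},\lambda_m]$, and $r_m\log m\to0$.*

*(iii) A4 holds, the tuning parameter is $\lambda_m$, $\beta_0$ has at most $q\ge1$ nonzero coefficients, and $q\lambda_m^2\to0$.*

With the smallest permitted $\lambda_m$, cases (i) and (iii) cover every $q$-sparse vector when $q\log p=o(m)$. If $p\ge m^{1+c}$ for some $c>0$, this is the whole range in which the minimax rate $q\log(p/q)/m$ of Raskutti, Wainwright, and Yu (2011) tends to zero. Case (i) needs no eigenvalue condition. It also covers vectors with no zero coefficient, for instance when $\|\beta_0\|_1=o(\sqrt{m/\log p})$ and $\log p=o(m)$. Case (ii) includes cross-validation over the stated interval.

**Remark 3.1.** Theorem 3.1 of Ratnasingam and Ning (2021) is stated with the maximum norm of a Wiener process whose dimension is the number of selected variables. However, the detector is scalar. The theorem of Horváth et al. (2004), on which their proof rests, assumes an intercept and has a one-dimensional limit. Thus (3.1) is the corrected form of their conclusion.

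Their consistency theorem also needs a condition on the direction of the change, of the type used by Horváth et al. (2004).

**Theorem 3.3.** *Assume the conditions of Theorem 3.1 or 3.2, with $H_1$ in place of $H_0$. Suppose that $\limsup k^*/m<N$ and $\|\beta_1-\beta_0\|_\Sigma=O(1)$. Put $\Delta_m=\theta_1-\theta_0+\mu^\top(\beta_1-\beta_0)$. Then $\Omega\to\infty$ in probability if and only if $\sqrt m\,|\Delta_m|\to\infty$.*

All proofs are in the Appendix.

## 4. EXAMPLES

The first two examples show that each symmetry condition in A2 is needed in Theorem 3.1. In both, $\theta_0=0$, $\beta_0=0$, $p=m^3$, and $\lambda=\sqrt{(\log p)/m}$. The indices $K_i$ are i.i.d. uniform on $\{1,\dots,p\}$, and $\mathbf e_j$ is the $j$th unit vector.

**Example 4.1 (skewed errors).** Let $x_i=\pm\sqrt m\,\mathbf e_{K_i}$ with independent fair signs. Let $\mathcal E_i+3$ have the gamma law with shape $3$ and scale $1$, whose Fisher information is finite. Use the SCAD estimator.

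**Example 4.2 (skewed predictors).** Let $x_i=\sqrt m\,\mathbf e_{K_i}$ and let the errors be standard Laplace. Use the SCAD estimator constrained to nonnegative coefficients.

The third example shows that the logarithm in (3.2) is needed.

**Example 4.3 (many penalties).** Let $x_i\sim N(0,I_p)$, let the errors be normal, and let $\beta_0=0$. Take $p=L_m\to\infty$ with $\log L_m\le m$, and take $\delta_m\downarrow0$ with $\delta_m^2\log L_m\to\infty$. Let $P_l$ be zero at $\delta_m\mathbf e_l$ and infinite elsewhere. Choose $\hat l$ as the predictor with the largest sample mean.

**Proposition 4.1.** *In all three examples $R_m=o_p(1)$, and in Example 4.3 $R_m=O_p(\delta_m)$. Nevertheless, the false alarm probability of both procedures tends to one.*

## 5. CONCLUSION

Correct variable selection is not needed for the residual CUSUM to keep its level. Under A1 and A2, every penalized least squares fit with a free intercept that is consistent in prediction can be used with the classical critical values. For suitably tuned SCAD with sub-Gaussian predictors this gives the range $q\log p=o(m)$ with no minimum signal, and A4 gives the same range without symmetry.

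The results concern i.i.d. random designs and global or nearly global minimizers. They do not cover arbitrary fixed designs or arbitrary local minimizers. It remains open whether Theorem 3.1 extends to all penalties for skewed designs with independent components.

## APPENDIX: PROOFS OF THEOREMS

Let $b=\hat\beta_m-\beta_0$ and $\mathcal E=(\mathcal E_1,\dots,\mathcal E_m)^\top$. Let $X$ be the $m\times p$ matrix with rows $(x_i-\mu)^\top$, and let $\mathbf 1$ be the vector of ones, so that $\xi_m=m^{-1/2}\mathbf 1^\top Xb$. A subscript $c$ denotes left multiplication by $I_m-\mathbf 1\mathbf 1^\top/m$. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|u\|_0$ for the number of nonzero entries of $u$. The positive constants $c$ and $C$ do not depend on $m$ and may change from line to line. The probability space is taken to be complete, so that the suprema below are measurable.

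**Lemma A.1.** *Assume A1 and $H_0$.*

*(a) If $R_m=O_p(\delta_m)$, then $D_m\le|\xi_m|+O_p(\delta_m)$.*

*(b) If $R_m=o_p(1)$ and $\xi_m=o_p(1)$, then (3.1) holds.*

*(c) If $R_m=o_p(1)$ and $|\xi_m|\to\infty$ in probability, then $\Omega\to\infty$ in probability.*

*Proof.* Write $g_k=g(m,k,\gamma)=\sqrt m\,h(k/m)$, where $h(t)=(1+t)^{1-\gamma}t^\gamma$ is increasing. Let $S_k$ be partial sums of independent centered variables with variances at most $v$. The inequality of Hájek and Rényi (1955) states that

$$P\Big(\sup_{n\le k\le n'}\frac{|S_k|}{g_k}>u\Big)\le\frac v{u^2}\Big(\frac n{g_n^2}+\sum_{n<k\le n'}\frac1{g_k^2}\Big).\tag{A.1}$$

For $n=1$ and $n'=\infty$, the bracket is at most $\int_0^\infty h^{-2}=1/(1-2\gamma)$. Under $H_0$,

$$\hat{\mathcal E}_i=\mathcal E_i-\bar{\mathcal E}-(x_i-\mu)^\top b+m^{-1/2}\xi_m .\tag{A.2}$$

Given the historical sample, the variables $(x_i-\mu)^\top b$, $i>m$, are i.i.d. and centered with variance at most $R_m^2$. Also $k/(\sqrt m\,g_k)=\{k/(m+k)\}^{1-\gamma}\le1$. Hence (A.1) gives (a).

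Now take $S_k=\sum_{i=m+1}^{m+k}\mathcal E_i$. For an integer $K$, the probability that $|S_k|/g_k>u$ for some $k\le m/K$ or $k\ge mK$ is at most

$$\frac{\sigma^2}{u^2}\Big(\int_0^{1/K}h^{-2}+\frac K{h(K)^2}+\int_K^\infty h^{-2}\Big),$$

which tends to zero as $K\to\infty$. Further, $k\bar{\mathcal E}/g_k=\sqrt m\,\bar{\mathcal E}\{t/(1+t)\}^{1-\gamma}$ at $t=k/m$, and this function of $t$ is continuous on $[0,\infty]$. Donsker's theorem on $[1/K,K]$ therefore yields

$$\sup_{k\le T_m}\frac{|S_k-k\bar{\mathcal E}|}{\sigma g_k}\ \xrightarrow{d}\ \sup_{0<t<N}\frac{|W(t)-t\zeta|}{h(t)},$$

where $\zeta$ is standard normal and independent of $W$. The processes $W(t)-t\zeta$ and $(1+t)W(t/(1+t))$ have the same covariance, so this is the limit in (3.1).

By (A.2), $|\hat\sigma_m-m^{-1/2}\|\mathcal E_c\||\le R_m$. Thus $\hat\sigma_m\to\sigma$ in probability, and (b) follows from (a). For (c), sum (A.2) up to $k=\min(m,T_m)$ and divide by $g_k$. The last term diverges and the others are $O_p(1)$. $\square$

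The next lemma is the main tool. A convex Lipschitz function may have sharp corners, but at a random point with finite Fisher information its increments in a random sign direction are much smaller than the Lipschitz bound. The proof uses the forward and backward martingale decomposition of Lyons and Zheng (1988), which Naor et al. (2006) applied to Lipschitz maps.

**Lemma A.2.** *Let $\mathcal E$ have i.i.d. coordinates with Fisher information $I_f<\infty$, and let $\varsigma$ be independent of $\mathcal E$ and uniform on $\{-1,1\}^m$. There is a variable $H=H(\mathcal E)\ge0$ with $EH^2\le4I_f$ such that, for every convex $\delta\sqrt m$-Lipschitz function $\phi:\mathbb R^m\to\mathbb R$, every $t\ne0$, and every $u>0$,*

$$P\Big\{\phi\Big(\mathcal E+\frac{t\varsigma}{\sqrt m}\Big)-\phi(\mathcal E)>\delta\,(Ht^2+u|t|)\Big\}\le2e^{-u^2/16}.$$

*The variable $H$ does not depend on $\phi$, $\delta$, $t$, or $u$.*

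*Proof.* Let $B$ be a standard Brownian motion in $\mathbb R^m$, independent of $\mathcal E$, and put $U_v=\mathcal E+B_v$. Let $f_v$ be the density of $U_v$. Put $\rho_v=\nabla\log f_v(U_v)$ for $v>0$ and $\rho_0=((f'/f)(\mathcal E_i))_{i\le m}$. Differentiating the convolution and using the Markov property gives

$$\rho_v=E(\rho_0\mid U_v)=E(\rho_0\mid U_w,\ w\ge v).$$

Thus $\rho_v$ is a reverse martingale, and Doob's inequality gives $E\sup_{v>0}\|\rho_v\|^2\le4mI_f$. Define

$$H=m^{-1/2}E\Big(\sup_{v>0}\|\rho_v\|\ \Big|\ \mathcal E\Big).$$

Mollification preserves convexity and the Lipschitz constant, and approximates $\phi$ uniformly. By Fatou's lemma we may therefore assume that $\phi$ is smooth with bounded second derivatives.

Put $s=\pi t^2/(2m)$. The coordinates of $B_s$ have independent fair signs and mean absolute value $|t|/\sqrt m$. Jensen's inequality gives

$$E\{\phi(\mathcal E+t\varsigma/\sqrt m)\mid\mathcal E\}\le E\{\phi(U_s)\mid\mathcal E\}.\tag{A.3}$$

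By the time reversal theorem (Haussmann and Pardoux 1986), the process

$$\tilde B_v=U_{s-v}-U_s-\int_0^v\rho_{s-w}\,dw,\qquad0\le v<s,$$

is a Brownian motion in the filtration of $(U_{s-v})$. It extends continuously to $v=s$. Itô's formula in the two directions of time gives

$$\phi(U_s)-\phi(U_0)=\mathcal M+\frac12\int_0^s\Delta\phi(U_v)\,dv,$$

$$\phi(U_0)-\phi(U_s)=\tilde{\mathcal M}+\frac12\int_0^s\Delta\phi(U_v)\,dv+\int_0^s\nabla\phi(U_v)^\top\rho_v\,dv .$$

Here $\mathcal M$ and $\tilde{\mathcal M}$ are the stochastic integrals of $\nabla\phi$ against $B$ and $\tilde B$, each with quadratic variation at most $\delta^2ms$. Subtracting removes the Laplacian. Since $E(\mathcal M\mid\mathcal E)=0$,

$$E\{\phi(U_s)\mid\mathcal E\}-\phi(\mathcal E)\le V+\frac\pi4\,\delta Ht^2,\qquad V=-\frac12E(\tilde{\mathcal M}\mid\mathcal E).\tag{A.4}$$

Jensen's inequality and the exponential supermartingale give $Ee^{yV}\le\exp(y^2\delta^2ms/8)$ for all $y$. Therefore

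$$P(V>\delta|t|u/4)\le e^{-u^2/(4\pi)}.\tag{A.5}$$

A convex $1$-Lipschitz function of independent variables in $[0,1]$ exceeds its mean by more than $y$ with probability at most $e^{-y^2/2}$ (Boucheron, Lugosi, and Massart 2013, theorem 6.10). Given $\mathcal E$, the function $\phi(\mathcal E+t\varsigma/\sqrt m)$ is convex and $2\delta|t|$-Lipschitz in $(\varsigma+\mathbf 1)/2$. It thus exceeds its conditional mean by more than $3\delta|t|u/4$ with probability at most $e^{-9u^2/128}$. Together with (A.3)–(A.5), this proves the lemma. $\square$

**Lemma A.3.** *Assume A1, A2, and (2.2). If $\delta>0$, $u\ge4$, and $\delta u\le1/80$, then*

$$P\Big\{\|Xb\|\le\delta\sqrt m,\ \ |\xi_m|>80\delta u\,(1+\sqrt m|\bar{\mathcal E}|)+2\eta_m\Big\}\le5L_me^{-u^2/16}+\frac{4I_f}{u^2}.$$

*Proof.* For $y\in\mathbb R^m$ define

$$\phi_{l,X}(y)=\sup_{v:\ \|Xv\|\le\delta\sqrt m}\Big\{y^\top Xv-\frac12\|Xv\|^2-P_l(\beta_0+v)\Big\}.$$

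If the penalty is infinite on the whole constraint set, put $\phi_{l,X}=0$ instead. Whatever the penalty, $\phi_{l,X}$ is finite, convex, and $\delta\sqrt m$-Lipschitz. Let

$$\psi_l(t)=\phi_{l,X}(\mathcal E-t\mathbf 1/\sqrt m)-\phi_{l,X}(\mathcal E).$$

We first bound these functions. Take $\varsigma$ uniform on $\{-1,1\}^m$ and independent of the data, and let $J=\operatorname{diag}(\varsigma)$. By A2, $(JX,J\mathcal E)$ has the law of $(X,\mathcal E)$. Moreover, $\phi_{l,JX}(y)=\phi_{l,X}(Jy)$. Hence the family $(\psi_l(t))_{l,t}$ has the same joint law as

$$\big(\phi_{l,X}(\mathcal E-t\varsigma/\sqrt m)-\phi_{l,X}(\mathcal E)\big)_{l,t}.$$

Apply Lemma A.2 to this family, conditionally on $X$, with $t=\pm2^k$ and with $2^ku$ in place of $u$. We have

$$P(H>u)\le\frac{4I_f}{u^2},\qquad 4L_m\sum_{k\ge0}e^{-4^ku^2/16}\le5L_me^{-u^2/16}.$$

Thus, outside an event whose probability is at most the bound in the lemma, $\psi_l(\pm2^k)\le2\delta u\,4^k$ for all $l$ and all integers $k\ge0$.

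Each $\psi_l$ is convex with $\psi_l(0)=0$, so $\psi_l(t)\ge-\psi_l(-t)$. Choosing $k$ with $w\le2^k<2w$ gives

$$\sup_{|t|\le w}|\psi_l(t)|\le8\delta uw^2\qquad\text{for all }l\text{ and all }w\ge1.\tag{A.6}$$

We now use the optimality of the estimator. Put $\hat t=\sqrt m\,\bar{\mathcal E}-\xi_m$ and $\hat y=\mathcal E-\hat t\,\mathbf 1/\sqrt m$. Then, for all $v$,

$$Q_{\hat l}(\hat\theta_m,\beta_0+v)=\tfrac12\|\hat y-Xv\|^2+P_{\hat l}(\beta_0+v).$$

If $\|Xb\|\le\delta\sqrt m$, then (2.2) shows that $v=b$ attains the supremum defining $\phi_{\hat l,X}(\hat y)$ up to $\eta_m$. Using the same $v$ at other arguments gives

$$\psi_{\hat l}(t)\ge\psi_{\hat l}(\hat t)-(t-\hat t)\,\xi_m-\eta_m\qquad\text{for all }t.$$

Take $w=\max(1,|\hat t|)$ and $t=\hat t-w\operatorname{sign}(\xi_m)$, so that $|t|\le2w$. By (A.6), $w|\xi_m|\le40\delta uw^2+\eta_m$. Hence

$$|\xi_m|\le40\delta u\,(1+\sqrt m|\bar{\mathcal E}|+|\xi_m|)+\eta_m .$$

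Since $40\delta u\le1/2$, the result follows. $\square$

**Proof of Theorem 3.1.** By (3.2), there are positive constants $\delta_m$ with $R_m=O_p(\delta_m)$ and $\delta_m^2\log(2L_m)\to0$. Take any such sequence and fix $K\ge5$. For large $m$, Lemma A.3 applies with $\delta=K\delta_m$ and $u=K\sqrt{\log(2L_m)}$. It gives

$$|\xi_m|\le80K^2\delta_m\sqrt{\log(2L_m)}\,(1+\sqrt m|\bar{\mathcal E}|)+2\eta_m$$

outside an event of probability at most

$$P(R_m>K\delta_m)+5\cdot2^{-K^2/16}+\frac{4I_f}{K^2\log2}.$$

The upper limit of this bound in $m$ tends to zero as $K\to\infty$, and $\sqrt m\,\bar{\mathcal E}=O_p(1)$. Parts (a) and (b) of Lemma A.1 now give (3.3) and (3.1). $\square$

For Theorem 3.2 we need a prediction bound for SCAD. Bounds of this type for global minimizers go back to Zhang and Zhang (2012). We prove the version needed here by Maurey's sampling argument, as used by Oliveira (2016).

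Fix $\omega\in(0,1/4]$, and let $k_m=\lfloor c_0m/\log p\rfloor$. Let $F$ be the supremum, over $u$ with $\|u\|_\Sigma=1$ and $\|u\|_0\le k_m$, of

$$\max\Big\{\frac{|m^{-1/2}\|Xu\|-1|}\omega,\ \frac{|m^{-1/2}\|X_cu\|-1|}\omega,\ \frac{|\mathcal E_c^\top Xu|}{C_1\sqrt{m\|u\|_0\log p}}\Big\}.$$

Directions with $\|u\|_\Sigma=0$ may be ignored, because the rows of $X$ lie in the range of $\Sigma$ almost surely. Put $\ell_\lambda(u)=\sum_j\min(\lambda|u_j|,\lambda^2)$.

**Lemma A.4.** *Assume A1 and A3. There are constants $c_0$ and $C_1$ such that the following holds when $C_0$ is sufficiently large, $\lambda_m\ge C_0\sqrt{(\log p)/m}$, and $r_m\to0$.*

*(a) $P(F\le1/2\mid\mathcal E)\to1$ uniformly on the event $\|\mathcal E_c\|^2\le2m\sigma^2$.*

*(b) If $m$ is large, $\|\mathcal E_c\|^2\le2m\sigma^2$, and $F<1$, then for every $\lambda\in[C_0\sqrt{(\log p)/m},\lambda_m]$, every SCAD estimator satisfies $R_m^2+\ell_\lambda(b)\le Cr_m$.*

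*Proof.* (a) Fix a support of size $k$. With conditional probability at least $1-6e^{-t^2}$, all $u$ on this support with $\|u\|_\Sigma=1$ satisfy

$$\big|\|Xu\|-\sqrt m\big|+m^{-1/2}|\mathbf 1^\top Xu|+m^{-1/2}|\mathcal E_c^\top Xu|\le C(\sqrt k+t).$$

For the first term, this is the singular value bound for matrices with independent isotropic sub-Gaussian rows (Vershynin 2018, theorem 4.6.1). For the other two, apply the tail bound implied by A3 on a $1/2$-net with at most $5^k$ points.

Take $t^2=2k\log p$, and sum over the at most $p^k$ supports and over $k\le k_m$. The total failure probability is $O(1/p)$. Finally, $0\le\|Xu\|-\|X_cu\|\le m^{-1/2}|\mathbf 1^\top Xu|$. So (a) holds for small $c_0$ and large $C_1$.

(b) Write $\ell=\ell_\lambda(b)$ and $\|u\|_m=m^{-1/2}\|X_cu\|$. The function $\ell_\lambda$ is subadditive, and $\ell_\lambda(u)\le\sum_jp_\lambda(u_j)\le\frac{a+1}2\ell_\lambda(u)$. Comparing the criterion at $\hat\beta_m$ and at $\beta_0$ gives

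$$\frac{\|\mathcal E_c-X_cb\|^2}{2m}+\ell\le\frac{\|\mathcal E_c\|^2}{2m}+\frac{a+3}2\,r_m.\tag{A.7}$$

Hence $\ell+\lambda^2\le2\sigma^2$ for large $m$. If $C_0$ is large, the integer $d=\lfloor\ell/\lambda^2\rfloor+1$ therefore satisfies $2d\le k_m$.

Split $b=b'+b''$, where $b'$ keeps the entries with $|b_j|>\lambda$. Then $\|b'\|_0\le d$ and $\|b''\|_1\le\ell/\lambda$. Draw $j_1,\dots,j_d$ independently with probabilities $|b''_j|/\|b''\|_1$, and set

$$\tilde b=b'+\frac{\|b''\|_1}d\sum_{\nu=1}^d\operatorname{sign}(b_{j_\nu})\,\mathbf e_{j_\nu},$$

with $\tilde b=b$ if $b''=0$. Let $E_*$ denote expectation over these draws. Then $E_*\tilde b=b$ and $\|\tilde b\|_0\le2d$. Since $F<1$, we have $\|\mathbf e_j\|_m^2\le2M_1$ and

$$E_*\|\tilde b\|_\Sigma^2\le2E_*\|\tilde b\|_m^2\le2\|b\|_m^2+\frac{4M_1\|b''\|_1^2}d\le2\|b\|_m^2+4M_1\ell=:V.$$

Jensen's inequality and $F<1$ now give $R_m^2\le3V$ and

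$$\frac{|\mathcal E_c^\top Xb|}m\le C_1\sqrt{\frac{2dV\log p}m}\le\frac{C_1}{C_0}\sqrt{2(\ell+\lambda^2)V}\le\frac14\|b\|_m^2+\frac12(\ell+\lambda^2),$$

where the last step holds for large $C_0$. Expanding the square in (A.7) yields $\|b\|_m^2+\ell\le Cr_m$, and so $V\le Cr_m$. $\square$

**Proof of Theorem 3.2.** By A1, $P(\|\mathcal E_c\|^2\le2m\sigma^2)\to1$. In all three cases $r_m\to0$, so Lemma A.4 gives $R_m^2=O_p(r_m)$. Case (i) is then Theorem 3.1 with $L_m=1$.

For case (ii), cover the tuning interval by the grid $\lambda_m(1+m^{-2})^{1-l}$, $l=1,\dots,L_m$, where $L_m=O(m^2\log m)$. Let $\hat\lambda$ be the chosen value and $Q$ its criterion. Let $\hat l$ index the smallest grid point that is at least $\hat\lambda$. For $c\ge1$,

$$p_\lambda(t)\le p_{c\lambda}(t)=c^2p_\lambda(t/c)\le c^2p_\lambda(t).$$

Hence $Q\le Q_{\hat l}\le(1+3m^{-2})Q$. So (2.2) holds with $\eta_m=3m^{-2}Q(\theta_0,\beta_0)=O_p(1/m)$, and Theorem 3.1 applies.

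For case (iii), by Lemma A.1 it suffices to show that $\xi_m=o_p(1)$. We differentiate the estimator with respect to the design, as Bellec and Zhang (2023) do for convex penalties and Gaussian designs. The identity (2.3), from Stein (1986), replaces Gaussian integration by parts.

Choose $\omega$ with $(1-\omega)^2M_3>1/(a-1)$, and write $\lambda=\lambda_m$. Condition on errors with $\|\mathcal E_c\|^2\le2m\sigma^2$; all bounds below are uniform over such errors. Regard all quantities as functions of the $m\times p$ matrix $Z=(z_{ij})$, where $X=ZA^\top$. Because $\|A^\top u\|=\|u\|_\Sigma$, the function $F$ is $C$-Lipschitz in the Frobenius norm. The set $\mathcal G=\{Z:F<1\}$ is open and bounded. On $\mathcal G$, Lemma A.4 gives $R_m^2+\ell_\lambda(b)\le Cq\lambda^2$.

*Step 1: sparsity.* On $\mathcal G$, at most $\ell_\lambda(b)/\lambda^2\le Cq$ indices have $\beta_{0j}=0$ and $|\hat\beta_{mj}|>\lambda$. If $0<|\hat\beta_{mj}|\le\lambda$, the stationarity condition gives $|X_{c,j}^\top(\mathcal E_c-X_cb)|=m\lambda$. For large $C_0$ we have $|X_{c,j}^\top\mathcal E_c|\le C_1\sqrt{M_1m\log p}\le m\lambda/2$. Any set $S'$ of at most $k_m$ indices of this second kind thus satisfies

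$$|S'|\,m^2\lambda^2/4\le\|X_{c,S'}^\top X_cb\|^2\le2mM_4\|X_cb\|^2\le Cm^2q\lambda^2 .$$

Since $q=o(k_m)$, there are at most $Cq$ of them. So every minimizer has at most $s$ nonzero entries, for an integer $s$ with $q\le s\le Cq$. For large $m$, $2s\le k_m$.

*Step 2: derivatives.* The function $p_\lambda(t)+t^2/\{2(a-1)\}$ is convex. By the choice of $\omega$, for $Z\in\mathcal G$ the criterion with the intercept minimized out is $cm$-strongly convex on every coordinate subspace of dimension at most $2s$. The minimizer is therefore unique.

Let $Z,Z'\in\mathcal G$ have criteria $Q,Q'$ and minimizers $\beta,\beta'$. Strong convexity on the union of the two supports gives

$$cm\|\beta-\beta'\|^2\le(Q-Q')(\beta')-(Q-Q')(\beta).$$

The difference $Q-Q'$ is a polynomial that vanishes when $Z=Z'$, and all its arguments are bounded. For each fixed $m$, the right side is thus at most a constant times $\|Z-Z'\|_F\|\beta-\beta'\|$. Hence $b$ is Lipschitz on $\mathcal G$.

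Partition $\mathcal G$ into finitely many sets according to the signs of the $\hat\beta_{mj}$ and the pieces of $p_\lambda$ in which they lie. On each set, with support $S$, the stationarity equations are linear with matrix

$$X_{c,S}^\top X_{c,S}-m\Psi\succeq cmI,$$

where $\Psi$ is diagonal with entries in $\{0,1/(a-1)\}$. Let $G$ be the inverse of this matrix, padded with zeros to size $p\times p$. Two locally Lipschitz functions have equal derivatives almost everywhere on the set where they agree, so we may differentiate these equations. With $v=A^\top b$ and $\hat{\mathcal E}=\mathcal E_c-X_cb$, almost everywhere on $\mathcal G$,

$$db=GA\,(dZ^\top\hat{\mathcal E}-Z_c^\top dZ\,v).\tag{A.8}$$

Here $\|G\|\le C/m$, $\|X_cG\|\le C/\sqrt m$, $\|\hat{\mathcal E}\|\le C\sqrt m$, and $\|v\|\le C\sqrt q\,\lambda$. So $db$ is supported on $S$, and $\|db\|\le Cm^{-1/2}\|dZ\|_F$. It follows that

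$$|d\xi_m|\le\|dZ\|_F\|v\|+\|X\,db\|\le C\|dZ\|_F.\tag{A.9}$$

The matrix $K=A^\top GA$ is positive semidefinite with rank at most $s$. It satisfies $\|K\|\le C/m$ and $\|Z_cK\|_F\le C\sqrt{s/m}$. Write $\partial_{ij}$ for the derivative in $z_{ij}$. By (A.8),

$$\partial_{ij}v_j=K_{jj}\hat{\mathcal E}_i-v_j(Z_cK)_{ij},\qquad\text{and hence}\qquad\sum_{i=1}^m\partial_{ij}v_j=0.\tag{A.10}$$

*Step 3: integration by parts.* Let $\chi=\min\{1,(3-4F)_+\}$. This function is $C$-Lipschitz, has compact support in $\mathcal G$, and equals one when $F\le1/2$. Put $\varphi=\chi\tanh\xi_m$. Then $|\varphi|\le\chi$, and $\|\nabla\varphi\|_F\le C$ by (A.9). Write $\tau_{ij}=\tau_j(z_{ij})$. Since $\xi_m=m^{-1/2}\sum_{i,j}z_{ij}v_j$, applying (2.3) to the Lipschitz functions $\varphi v_j$ gives

$$E(\xi_m\varphi)=\frac1{\sqrt m}E\sum_{i,j}\tau_{ij}v_j\,\partial_{ij}\varphi+\frac1{\sqrt m}E\Big(\varphi\sum_{i,j}\tau_{ij}\,\partial_{ij}v_j\Big).\tag{A.11}$$

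By the Cauchy–Schwarz inequality, the first term is at most $C\sqrt q\,\lambda$.

In the second term, (A.10) allows us to replace $\tau_{ij}$ by $\tilde\tau_{ij}=\tau_{ij}-1$. The matrix $\tilde\tau$ has independent bounded entries, which are centered by (2.3) with $h(z)=z$. With $\kappa=(K_{jj})_{j\le p}$,

$$\frac1{\sqrt m}\Big|\sum_{i,j}\tilde\tau_{ij}\,\partial_{ij}v_j\Big|\le\frac{\|\hat{\mathcal E}\|\,\|\tilde\tau\kappa\|}{\sqrt m}+C\|v\|\,\|Z_cK\|_F\le C\|\tilde\tau\kappa\|+C\sqrt{s/m}.$$

We have $0\le\kappa_j\le C/m$ and $\sum_j\kappa_j\le Cs/m$. So $m\kappa/C$ is a convex combination of indicator vectors $\mathbf 1_S$ with $|S|\le s$, and

$$\|\tilde\tau\kappa\|\le\frac Cm\max_{|S|\le s}\|\tilde\tau\mathbf 1_S\|.$$

For each such $S$, Hoeffding's inequality and the independence of the rows give $E\exp\{\|\tilde\tau\mathbf 1_S\|^2/(Cs)\}\le2^m$. There are at most $(p+1)^s$ sets, so by Jensen's inequality

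$$E\max_{|S|\le s}\|\tilde\tau\mathbf 1_S\|^2\le Cs\{m+s\log(p+1)\}\le Csm .$$

The second term of (A.11) is therefore at most $C\sqrt{s/m}$. Altogether,

$$E(\chi\,\xi_m\tanh\xi_m)\le C\sqrt q\,\lambda\to0 .$$

The integrand is nonnegative, and $P(\chi=1)\to1$ by Lemma A.4(a). Hence $\xi_m=o_p(1)$. $\square$

**Proof of Theorem 3.3.** Under $H_1$, the residual at time $i>m+k^*$ is its value under $H_0$ plus

$$\Delta_m+(x_i-\mu)^\top(\beta_1-\beta_0).$$

The weighted sums of the null residuals are uniformly $O_p(1)$ by (3.1). The same holds for the last term by (A.1). Hence

$$\hat\sigma_m\Omega=|\Delta_m|\sup_{k\le T_m}\frac{(k-k^*)_+}{g(m,k,\gamma)}+O_p(1).$$

The supremum is at most $\sqrt m$. It is at least $c\sqrt m$ for large $m$, as is seen from $k=\lfloor tm\rfloor$ with $\limsup k^*/m<t<N$. Since $\hat\sigma_m\to\sigma$ in probability, the result follows. $\square$

**Proof of Proposition 4.1.** We verify the conditions of Lemma A.1(c), starting with Examples 4.1 and 4.2. With probability tending to one, $K_1,\dots,K_m$ are distinct, and we work on this event. Coefficients of unobserved columns are estimated as zero. With $t_i=x_i^\top\beta$ and $\nu=\sqrt{\log p}$, the criterion becomes

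$$\sum_{i=1}^m\Big\{\frac12(\mathcal E_i-\theta-t_i)^2+p_\nu(t_i)\Big\},$$

subject to $t_i\ge0$ in Example 4.2.

The minimizer $t(y)$ of $\frac12(y-t)^2+p_\nu(t)$ is the SCAD thresholding rule of Fan and Li (2001). It satisfies $y\,t(y)\ge0$ and

$$(|y|-\nu)_+\le|t(y)|\le|y|\,1\{|y|>\nu\}.$$

The minimum value equals $y^2/2$ for $|y|\le\nu$ and is nondecreasing in $|y|$. Under the constraint, the minimizer is $t(y)_+$ and the minimum value can only increase. Comparison with $(\theta,\beta)=(0,0)$ thus gives, for each fixed $K$ and large $m$,

$$\frac1m\sum_{i=1}^m\min\{(\mathcal E_i-\hat\theta_m)^2,K\}\le\frac1m\sum_{i=1}^m\mathcal E_i^2 .$$

The functions $y\mapsto\min\{(y-\theta)^2,K\}$ have total variation $2K$, so their sample means converge uniformly in $\theta$ by the Glivenko–Cantelli theorem. Also, $\inf_{|\theta|\ge\epsilon}E\min\{(\mathcal E_1-\theta)^2,K\}\to\sigma^2+\epsilon^2$ as $K\to\infty$. Therefore $\hat\theta_m=o_p(1)$.

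On the event $|\hat\theta_m|\le1$, the fitted values $\hat t_i=x_i^\top\hat\beta_m$ satisfy

$$R_m^2\le\frac Cm\sum_i\hat t_i^2\le\frac Cm\sum_i(|\mathcal E_i|+1)^2\,1\{|\mathcal E_i|>\nu-1\}=o_p(1).$$

All $\hat t_i$ are nonnegative for large $m$. In Example 4.1 this is because $\mathcal E_i\ge-3$. Further, $\hat t_i\ge1$ whenever $\mathcal E_i\ge\nu+2$, and $\mu^\top b$ equals $0$ or $p^{-1}\sum_i\hat t_i$. Hence

$$\xi_m\ge\frac{1-m/p}{\sqrt m}\,\#\{i\le m:\mathcal E_i\ge\nu+2\}.$$

The count is binomial with mean at least $cme^{-\nu}=m^{1-o(1)}$, so $\xi_m\to\infty$ in probability.

In Example 4.3, $\xi_m/\delta_m$ is the maximum of $L_m$ independent standard normal variables. Thus $\xi_m=\delta_m\sqrt{2\log L_m}\,\{1+o_p(1)\}\to\infty$. The sample variances of the columns are independent of their means, so

$$R_m^2=\delta_m^2\{2+o_p(1)\}+\xi_m^2/m=O_p(\delta_m^2).\qquad\square$$
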